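# On the Asymptotic Optimality of a Time-Dependent Model among Subcubic Symmetric Linear Formulations for Unit-Demand Vehicle Routing with Small Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The time-dependent model MPQ* for the unit-demand vehicle routing problem with $n$ customers and capacity $Q$ has $O(Qn^2)$ variables and constraints. We ask whether any other model of comparable size could give a better linear programming bound. Call a linear formulation symmetric if renumbering the customers leaves it unchanged. We prove that, on every metric instance, the bound of a symmetric formulation with fewer than $\binom n3$ inequalities exceeds the bound of MPQ* by at most $675\,Q^2/n$ times the optimal value. The order $Q^2/n$ is attained whenever $Q\ge 60$ and $n\ge Q^3$. For fixed $Q\ge4$, the size limit is sharp up to a factor $1+o(1)$. We prove a corresponding statement for the weaker model MPQ among symmetric standard-form models with few equations. We also prove one for the q-route bound with 2-cycle elimination, for metric instances with fixed capacity in which each demand value is shared by many customers.

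**Keywords:** Vehicle Routing Problem, Time-dependent Formulations, Symmetric Extended Formulations

## 1. Introduction

An instance of the unit-demand Capacitated Vehicle Routing Problem (CVRP) consists of a depot $0$, a set $N$ of $n$ customers, nonnegative costs $c_{ij}$ on the arcs of the complete directed graph on $V=N\cup\{0\}$, and a capacity $Q\ge2$. A solution partitions the customers into routes that start and end at the depot and have at most $Q$ customers each. We write OPT for the least cost of a solution. An instance is *metric* if its costs satisfy the triangle inequality; we do not require $c_{ij}=c_{ji}$.

Formulations for the CVRP are usually compared two at a time. Letchford and Salazar-González (2006, 2015) give many such comparisons. Godinho, Gouveia, Magnanti, Pesneau and Pires (2007) adapt the formulation of Picard and Queyranne (1978) to obtain a model MPQ, and strengthen it with inequalities of Gouveia (1999) to obtain a model MPQ*. They show that both dominate the flow model of Gavish and Graves (1978), and they recommend MPQ* as a small and easily implemented model for small $Q$. Such comparisons say nothing about models that have yet to be written. Indeed, Dollevoet, Munari and Spliet (2020) show that the CVRP has no strongest compact formulation unless P = NP.

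A different line of work, begun by Yannakakis (1991), treats all *symmetric* formulations of a given size at once. Kaibel, Pashkovich and Theis (2012) develop his method and show that the symmetry assumption matters. The results closest to ours concern the travelling salesman problem. Lee, Raghavendra, Steurer and Tan (2014) construct symmetric linear relaxations that are best, instance by instance, among those of roughly a given size. Braun et al. (2017) show that the Lasserre hierarchy matches the approximation guarantee of symmetric semidefinite relaxations. In both cases the optimal relaxation comes from a generic construction.

In this paper we show that, for vehicle routing with small capacity, the optimal relaxation below cubic size is a model already in use. On every metric instance, a symmetric formulation with fewer than $\binom n3$ inequalities reduces the relative gap of MPQ* by at most $O(Q^2/n)$. The competing formulation may have any number of variables and equations, and coefficients that depend arbitrarily on $n$ and $Q$. The result is asymptotic: with our constants it is informative only for $n>675Q^2$.

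The reduction to pairs of customers in our proof follows Yannakakis, and it leads to the linearization of the quadratic assignment problem by Adams and Johnson (1994). The new step is to show that every solution of the much smaller model MPQ*, after a slight change, extends to a solution of that linearization.

Section 2 recalls the time-dependent models. Section 3 states the main results, and Section 4 derives them from two propositions proved in the Appendix. Section 5 shows that the error term and the size limit are sharp. Section 6 treats general demands.

## 2. The Time-Dependent Formulations

We write $P_L$ for the linear programming relaxation of a formulation $P$, $F(P_L)$ for its feasible set and $v(P_L)$ for its optimal value.

The model MPQ has nonnegative variables $z^h_{0j}$ $(1\le h\le Q)$, $z^h_{ij}$ $(2\le h\le Q)$ and $z^{Q+1}_{j0}$, for distinct customers $i,j$. All other $z^h_{ij}$ are zero. With $x_{ij}=\sum_h z^h_{ij}$, it minimizes $\sum c_{ij}x_{ij}$ subject to

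$$\sum_{k\in V}x_{kj}=1,\qquad \sum_{k\in V}z^h_{kj}=\sum_{k\in V}z^{h+1}_{jk}\qquad j\in N,\ h=1,\dots,Q. \tag{2.1}$$

The model MPQ* adds

$$\sum_{k\in V\setminus\{i\}}z^h_{kj}\ge z^{h+1}_{ji}\qquad i,j\in N,\ h=2,\dots,Q-1. \tag{2.2}$$

Thus MPQ has at most $Qn^2$ variables and $(Q+1)n$ equations. MPQ* has at most $2Qn^2$ inequalities, counting nonnegativity.

A *walk* $W$ is a sequence $(i_1,\dots,i_\ell)$ of customers with $1\le\ell\le Q$ and $i_h\ne i_{h+1}$. Its length is $|W|=\ell$, its cost $c(W)$ includes the two depot arcs, and $\mathrm{vis}_i(W)$ is its number of visits to $i$. It is *2-cycle-free* if also $i_h\ne i_{h+2}$ for all $h$.

A *cover* is a family of weights $\lambda_W\ge0$ with $\sum_W\lambda_W\,\mathrm{vis}_i(W)=1$ for all $i\in N$. It is 2-cycle-free if all its walks of positive weight are. We write $x(\lambda)$ for its arc vector and $c(\lambda)$ for its cost.

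We will use the following fact twice.

**(T)** *If two nonnegative vectors $\alpha,\beta$ have the same sum $\tau$, and $\alpha_k+\beta_k\le\tau$ for all $k$, then some nonnegative matrix with zero diagonal has row sums $\alpha$ and column sums $\beta$.*

This is Hall's condition for a transportation problem, since any two rows together reach all columns.

The next proposition is essentially known (compare Abeledo et al. (2013)).

**Proposition 2.1.** *The projection of $F(MPQ_L)$ on the $x$ variables consists of the vectors $x(\lambda)$ of covers. The projection of $F(MPQ^*_L)$ consists of those of 2-cycle-free covers.*

**Proof.** The equations (2.1) describe a flow in an acyclic layered graph whose paths are the walks, which gives the first claim. A 2-cycle-free walk satisfies (2.2).

Conversely, let $z$ satisfy (2.2). At a node $(j,h)$ put $\alpha_k=z^h_{kj}$ and $\beta_k=z^{h+1}_{jk}$, treating the start and end depots as different nodes. The hypothesis of (T) is (2.2), and it holds trivially for $h=1$ and $h=Q$. Splitting the flow at each node according to the resulting matrix decomposes $z$ into 2-cycle-free walks. □

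Put $\Delta=\sum_{i\in N}(c_{0i}+c_{i0})$. In a metric instance, every visit of $W$ to $i$ gives $c_{0i}+c_{i0}\le c(W)$. Summing over the visits of any cover $\lambda$, we obtain

$$\mathrm{OPT}\le\Delta\le Q\,c(\lambda). \tag{2.3}$$

## 3. Symmetric Formulations

By a *formulation* $P$ we mean a finite system of linear equations and inequalities, in $x$ and auxiliary variables, such that the incidence vector of every CVRP solution extends to a solution of the system. Its objective is $\sum c_{ij}x_{ij}$. Its *size* is its number of inequalities, including sign constraints. It is *symmetric* if every permutation of the customers, accompanied by a suitable permutation of the auxiliary variables, maps $F(P_L)$ onto itself.

The single-commodity flow model, its strengthening SCF+ in Godinho et al. (2007), the Miller–Tucker–Zemlin model, MPQ and MPQ* are all symmetric. For fixed $Q$ they have size $O(n^2)$. This raises three questions.

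Q1. By how much can a symmetric formulation of subcubic size improve on MPQ*?

Q2. The inequalities (2.2) raise the number of constraints from linear to quadratic in $n$. Is this price necessary for improving on MPQ?

Q3. At what size do substantial improvements on MPQ* begin?

Our main result answers Q1. Let $c_{\max}$ be the largest arc cost.

**Proposition 3.1.** *Let $P$ be a symmetric formulation of size less than $\binom n3$. For all nonnegative costs,*

$$v(P_L)\le v(MPQ^*_L)+675\,Q^2c_{\max}. \tag{3.1}$$

*For metric instances,*

$$v(P_L)\le v(MPQ^*_L)+675\,\frac{Q^2}{n}\,\mathrm{OPT}. \tag{3.2}$$

By (2.3), inequality (3.2) also gives $v(P_L)\le(1+675Q^3/n)\,v(MPQ^*_L)$.

A model may beat MPQ* on a small instance, but the advantage disappears when the instance is replicated.

**Corollary.** *Fix $Q$, an instance $I$, and a family of symmetric formulations of size $o(n^3)$. Let $I^k$ consist of $k$ copies of $I$ sharing the depot, with nonnegative costs between copies that are bounded independently of $k$. If $v_k$ is the bound given by the family on $I^k$, then $\limsup v_k/k$ is at most the MPQ\* bound of $I$.*

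**Proof.** The union of $k$ copies of a cover of $I$ is a cover of $I^k$. Apply (3.1). □

For Q2, consider formulations in the form

$$Aw=b,\qquad w\ge0,\qquad x=Cw\ \text{ with } C\ge0,$$

where $x=Cw$ is a substitution and is not counted among the equations. We call such a formulation a *symmetric standard-form model* if the permutations of $N$ act on its variables and on its equations so as to leave $A$, $b$ and $C$ invariant. MPQ is an example.

**Proposition 3.2.** *Let $P$ be a symmetric standard-form model with fewer than $\binom n3$ variables and fewer than $\binom n2$ equations. Then (3.1) holds for all nonnegative costs, and (3.2) holds for metric instances, with MPQ in place of MPQ\*.*

Section 5 answers Q3.

## 4. Relating the Linear Programming Relaxations

We identify covers that no small symmetric formulation can cut off. For use in Section 6, the definitions and Proposition 4.1 allow integer demands between $1$ and $Q$. A walk must then have total demand at most $Q$, counting repeated visits. Symmetry is required only for permutations that preserve demands.

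For each demand value $q$ that occurs, let $N_q$ be the class of customers with that demand. Put $n_q=|N_q|$ and $\nu=\min_q n_q$.

A *pattern* is a nonempty sequence of occurring demand values with sum at most $Q$. A *type* is a pattern together with a position in it, and $T_q$ is the set of types whose position holds the value $q$. For unit demands there is one class, a pattern is a length, and a type is a pair (length, position).

Given a cover, let $y_{ia}$ be the total weight of the walks that have the pattern of $a$ and have customer $i$ in the position of $a$. Then $\sum_a y_{ia}=1$, and $m_a=\sum_i y_{ia}$ is the total weight of that pattern. Put $M=224$. The cover is *padded* if every $m_a$ is an integer and

$$y_{ia}\ge M/n_q\qquad\text{for all } q,\ i\in N_q,\ a\in T_q. \tag{4.1}$$

**Proposition 4.1.** *Let $P$ be a symmetric formulation of size less than $\binom\nu3$. For every padded 2-cycle-free cover $\lambda$, the vector $x(\lambda)$ extends to a point of $F(P_L)$.*

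**Proposition 4.2.** *For unit demands, let $P$ be as in Proposition 3.2. For every padded cover $\lambda$, the vector $x(\lambda)$ extends to a point of $F(P_L)$.*

Both are proved in the Appendix. The idea behind the first is that each inequality of $P$ can observe only two customers, and a 2-cycle-free cover can be made to look like a random solution to any two customers. The obstacle is that the equations of $P$ can count. Given the type of one customer, every type must still be used by exactly the right number of customers. We repair these counts by introducing weak correlations between all pairs, and (4.1) leaves room for them.

**Proof of Propositions 3.1 and 3.2.** Put $\delta=225Q^2/n$. If $\delta>1$, the claims follow from $v(P_L)\le\mathrm{OPT}\le2nc_{\max}$. Otherwise let $\lambda$ be an optimal cover for MPQ* or MPQ, respectively, and let $m_\ell$ be its total weight on walks of length $\ell$.

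For $\ell=1,\dots,Q$, choose $\varepsilon_\ell\in[224,225)$ so that $(1-\delta)m_\ell+\varepsilon_\ell$ is an integer. Since $\sum_\ell\ell m_\ell=n$, the number

$$r=\delta n-\sum_\ell\ell\varepsilon_\ell=n-\sum_\ell\ell\big((1-\delta)m_\ell+\varepsilon_\ell\big)$$

is an integer, and $0\le r<225Q^2$. Write $r=\alpha Q+\beta$ with integers $\alpha\ge0$ and $0\le\beta<Q$. Add $\alpha$ to $\varepsilon_Q$, and add $1$ to $\varepsilon_\beta$ if $\beta>0$. Now $\sum_\ell\ell\varepsilon_\ell=\delta n$ and $\sum_\ell\varepsilon_\ell\le450Q$.

Let $H$ be a cheapest directed Hamiltonian cycle on $N$. Form $\lambda'$ from $(1-\delta)\lambda$ by adding, for every $\ell$, weight $\varepsilon_\ell/n$ to each of the $n$ sequences of $\ell$ consecutive customers of $H$. Then $\lambda'$ is a padded cover, and it is 2-cycle-free if $\lambda$ is. By Proposition 4.1 or 4.2,

$$v(P_L)\le c(\lambda')\le c(\lambda)+\delta\,c(H)+450\,Q\,\Delta/n.$$

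For (3.1), use $c(H)\le nc_{\max}$, $\Delta\le2nc_{\max}$ and $Q\ge2$. In a metric instance, shortcutting an optimal solution gives $c(H)\le\mathrm{OPT}$, and (2.3) gives $\Delta\le Q\cdot\mathrm{OPT}$. This proves (3.2). □

## 5. Sharpness of the Bounds

All instances in this section are metric and have $c_{ij}=c_{ji}$.

### 5.1 The Size Limit

**Proposition 5.1.** *Let $Q\ge4$ and let $n$ be a multiple of $3$. There are a symmetric formulation $P$ of size at most $\binom n3+2Qn^2$ and an instance with $v(P_L)=\mathrm{OPT}>0$ and $v(MPQ^*_L)\le(3/Q)\,\mathrm{OPT}$.*

**Proof.** Add to MPQ* the inequalities $\sum_{i,j\in S}x_{ij}\le2$ for all three-element sets $S\subseteq N$. Divide the customers into triples. Let the cost be $0$ within a triple, $1$ to the depot and $2$ between triples.

The cost of $x$ is the sum, over the triples, of the flow entering and leaving the triple. In $P_L$ this is at least $2$ per triple, which one route per triple attains. In MPQ* we can use the three walks that make $Q$ visits around a triple in a fixed direction, each with weight $1/Q$. They cost $6/Q$ per triple. □

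The same instance with pairs in place of triples separates Propositions 3.1 and 3.2 for $Q\ge3$. There MPQ gives at most $(2/Q)\,\mathrm{OPT}$, while MPQ* implies $x_{ij}+x_{ji}\le1$ and is exact.

### 5.2 The Error Term

For every fixed $Q$, the order $1/n$ in (3.2) is needed. Take $n>Q$ customers at one point at distance $1$ from the depot, with $n\equiv1\pmod Q$. Then $v(MPQ^*_L)=2n/Q$, and the single inequality $\sum_jx_{0j}\ge\lceil n/Q\rceil$ raises the bound to $\mathrm{OPT}=2(n+Q-1)/Q$.

This example gains less than one vehicle. The quadratic dependence on $Q$ arises because a symmetric formulation can gain a fraction of a vehicle for each of many route lengths.

**Proposition 5.2.** *Let $Q\ge60$ and $n\ge Q^3$. There are a symmetric formulation $P$ of size at most $3Q^2n^2<\binom n3$ and an instance with $\mathrm{OPT}>0$ and*

$$v(P_L)\ge v(MPQ^*_L)+\frac{Q^2}{2400\,n}\,\mathrm{OPT}.$$

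**Proof.** *The formulation.* For each length $\ell$, take a copy of the $z$ variables, the flow equations and (2.2), in which flow leaves the depot only in position $Q-\ell+1$. Let $x$ be the sum over the copies and impose the degree equations. As in Proposition 2.1, a solution decomposes into a 2-cycle-free cover, with copy $\ell$ supplying the walks of length $\ell$. Add the inequalities

$$\sum_{W:\ \lfloor|W|/4\rfloor=t}\lambda_W\big(1-\mathrm{vis}_i(W)\big)\ge0\qquad i\in N,\ 1\le t\le Q/4. \tag{5.1}$$

They are linear in the flow variables, and they are valid because a route visits $i$ at most once. The size is at most $2Q^2n^2+Qn\le3Q^2n^2\le n^3/20$.

*The instance.* For each integer $t$ with $Q/6<t\le Q/5$, form a *ring* of $2t$ customers in cyclic order. The number $\gamma$ of rings satisfies $Q/60\le\gamma\le Q/20$. In each ring, call two adjacent customers *gates*, and mark one other customer $u_t$. The remaining $b$ customers form the *bulk*. The costs are:

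- $4$ between adjacent customers of a ring, and $8$ between its other pairs;
- $3$ between the depot and a gate, and $5$ between the depot and any other ring customer;
- $0$ within the bulk, and $2$ between the bulk and the depot;
- $c_{i0}+c_{0j}$ between customers $i,j$ of different groups (rings or bulk).

These costs are metric. One route per ring and $\lceil b/Q\rceil$ routes for the bulk give $\mathrm{OPT}\le2Q\gamma+4\lceil b/Q\rceil\le5n/Q$.

*The bound of MPQ\*.* In each ring, give weight $1/2$ to the walk of length $4t$ that starts at one gate, goes round twice and ends at the other. Its cost is $16t+2$. Cover the bulk uniformly by routes of length $Q$. This gives

$$v(MPQ^*_L)\le4(n-b)+4b/Q+\gamma.$$

*The bound of $P$.* Give price $4/Q$ to each bulk customer, $4+9/8$ to each marked customer, and $4$ to every other ring customer. The *slack* of a walk is its cost minus the prices of its visits. Cut a 2-cycle-free walk into *trips*, its maximal subwalks within one group. Its slack is the sum of the slacks of its trips.

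A bulk trip of length $\ell$ has slack $4(1-\ell/Q)$.

Consider a trip in ring $t$ with $k$ steps of cost $8$, with $e\in\{0,1,2\}$ ends that are not gates, and with $d$ visits to $u_t$. Its slack is $2+2e+4k-9d/8$. Between steps of cost $8$ it moves in one direction, so each return to $u_t$ within such a stretch takes $2t>Q/3$ steps. Hence $d\le k+3$, and the slack is at least $5/8$ unless $k=e=0$ and $d\ge2$.

In that exceptional case the trip traverses the long path between the gates $d$ times, so its length $\ell$ lies between $2td$ and $2td+2$. Therefore $d=2$, $\lfloor\ell/4\rfloor=t$, and the slack is $-1/4$. Call such a trip a *double lap*.

We claim that every 2-cycle-free walk satisfies

$$\mathrm{slack}(W)\ge\begin{cases}\frac14\big(1-\mathrm{vis}_{u_t}(W)\big)&\text{if } t=\lfloor|W|/4\rfloor\text{ is the index of a ring,}\\[2pt]0&\text{otherwise.}\end{cases} \tag{5.2}$$

i) If $W$ is a double lap, both sides equal $-1/4$.

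ii) If $W$ contains a double lap and another trip, each other trip has length below $Q/3$ and slack at least $5/8$. So $\mathrm{slack}(W)\ge3/8$.

iii) If $W$ contains no double lap, all its trips have nonnegative slack. In the first case of (5.2) we also have $|W|\le4Q/5+3\le17Q/20$, so every trip has slack at least $3/5$.

Multiplying (5.2) by $\lambda_W$, summing and using (5.1) gives

$$v(P_L)\ge4(n-b)+4b/Q+9\gamma/8.$$

The gain is at least $\gamma/8\ge Q/480\ge Q^2\,\mathrm{OPT}/(2400n)$. □

## 6. General Demands

For integer demands, the least cost $v^*$ of a 2-cycle-free cover is the bound given by the q-routes without 2-cycles of Christofides, Mingozzi and Toth (1981).

**Proposition 6.1.** *Consider a metric instance with integer demands between $1$ and $Q$, in which each demand value that occurs is shared by at least $\nu$ customers. Let $P$ be a formulation of size less than $\binom\nu3$ that is symmetric under demand-preserving permutations. Then*

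$$v(P_L)\le\big(1+225\,Q^22^Q/\nu\big)\,v^*.$$

**Proof.** Put $\delta=225\,Q2^Q/\nu$. Inequality (2.3) still holds, and it proves the claim if $\delta>1$.

Otherwise multiply an optimal 2-cycle-free cover by $1-\delta$. For each pattern of length at least two, add a weight in $[224,225)$ that makes its total an integer. Spread this weight uniformly over the routes with that pattern and no repeated customer.

A customer $i\in N_q$ receives between $224/n_q$ and $225/n_q$ for each type of $T_q$ in these patterns. There are fewer than $Q2^Q$ types, so $i$ still lacks at least $224/n_q$. Put the missing weight on the route $(i)$. The total weight of each one-customer pattern is then an integer, since $\sum_{a\in T_q}m_a=n_q$.

The new cover is padded. By the triangle inequality and (2.3), the added routes cost at most $\delta\Delta\le\delta Qv^*$. Apply Proposition 4.1. □

## 7. Concluding Remarks

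Consider large metric unit-demand instances with fixed $Q$. A linear model that reduces the relative gap of MPQ* by a fixed amount must either have at least $\binom n3$ inequalities or treat customers unequally. Multicommodity flow models do the former. Cutting planes and the ng-routes of Baldacci, Mingozzi and Roberti (2011) do the latter, because they are selected using the costs.

We have not determined the largest possible gain when $Q$ grows faster than $n^{1/3}$. We also do not know whether a comparably simple model is asymptotically best among symmetric formulations of size $o(n^4)$.

## Appendix

Fix a padded cover $\lambda$. Note that (4.1) gives $m_a\ge M$ and $n_q\ge M$. Matrices in Lemmas 1 and 2 are indexed by the pairs $ia$ with $i\in N_q$ and $a\in T_q$ for some $q$. Sums range over these pairs only.

A symmetric matrix $E$ is *balanced* if $\sum_bE_{ia,jb}=0$ for all $ia$ and $j$. We put

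$$\|E\|=\max_{ia}\ \frac1{y_{ia}}\sum_{j,b}|E_{ia,jb}|.$$

Let $\Theta$ be the space of symmetric matrices $\theta$ with $\sum_by_{jb}\theta_{ia,jb}=0$ for all $ia$ and $j$. The first lemma spreads a counting error thinly over all pairs of customers.

**Lemma 1.** *There is a linear map $\Phi$ from balanced matrices to $\Theta$ such that all entries of $\theta=\Phi(E)$ have absolute value at most $4\|E\|/M$, and*

$$\sum_jy_{ia}y_{jb}\,\theta_{ia,jb}=\sum_jE_{ia,jb}\qquad\text{for all } ia \text{ and } b. \tag{A.1}$$

**Proof.** Put $\eta=\|E\|$. Let $U$ be the Euclidean space of vectors indexed by types whose sum over each $T_q$ is zero. Write $y_i$ for the vector $(y_{ia})_a$, extended by zeros, and $e_a$ for a unit vector. Define vectors of $U$ by

$$g_{ia}=e_a-y_i,\qquad \rho_{ia}=\frac1{y_{ia}}\sum_{j,b}E_{ia,jb}\,e_b=\frac1{y_{ia}}\sum_{j,b}E_{ia,jb}\,g_{jb}.$$

We have $|g_{ia}|\le\sqrt2$. Also $|\rho_{ia}|\le\eta/\sqrt2$, since $\rho_{ia}$ has sum zero and $\ell_1$-norm at most $\eta$. Moreover,

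$$\sum_ay_{ia}g_{ia}=\sum_ay_{ia}\rho_{ia}=0. \tag{A.2}$$

Consider the symmetric operators on $U$

$$L=\sum_{i,a}y_{ia}\,g_{ia}g_{ia}^{T},\qquad K=\sum_{i,a,j,b}E_{ia,jb}\,g_{ia}g_{jb}^{T}=\sum_{j,b}y_{jb}\,\rho_{jb}g_{jb}^{T}.$$

For $u\in U$, condition (4.1) gives

$$u^TLu\ge\sum_q\sum_{i\in N_q}\frac M{n_q}\sum_{a\in T_q}(u_a-u^Ty_i)^2\ge M|u|^2,$$

because $u$ sums to zero on each $T_q$. In addition,

$$|u^TKu|\le\tfrac12\sum_{i,a,j,b}|E_{ia,jb}|\big((u^Tg_{ia})^2+(u^Tg_{jb})^2\big)\le\eta\,u^TLu.$$

Hence $L^{-1}$ has operator norm at most $1/M$, and $L^{-1}KL^{-1}$ has operator norm at most $\eta/M$. Define

$$\theta_{ia,jb}=\rho_{ia}^TL^{-1}g_{jb}+g_{ia}^TL^{-1}\rho_{jb}-g_{ia}^TL^{-1}KL^{-1}g_{jb}.$$

This matrix is symmetric and linear in $E$. Its entries are bounded by $(1+1+2)\eta/M$, and it lies in $\Theta$ by (A.2). Finally,

$$\sum_{j,b}y_{jb}\theta_{ia,jb}\,e_b^T=\sum_{j,b}y_{jb}\theta_{ia,jb}\,g_{jb}^T=\rho_{ia}^T+g_{ia}^TL^{-1}K-g_{ia}^TL^{-1}K=\rho_{ia}^T,$$

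which is (A.1). □

Two types are *neighbours* if they are consecutive positions of one pattern, in either order. For $i\ne j$ and neighbours $a,b$, let $Z_{ia,jb}$ be the weight of the walks of that pattern with $i$ in position $a$ and $j$ in position $b$. Put $Z_{ia,ia}=y_{ia}$, and let all other entries be zero. Then $Z$ is symmetric, and $\sum_{j\ne i}Z_{ia,jb}=y_{ia}$ for neighbours $a,b$.

**Lemma 2.** *If $\lambda$ is 2-cycle-free, there is a symmetric matrix $Y$, entrywise at least $Z$ and equal to $Z$ when $i=j$, such that*

$$\sum_bY_{ia,jb}=y_{ia},\qquad\sum_jY_{ia,jb}=y_{ia}m_b. \tag{A.3}$$

**Proof.** Put $\zeta^j_{ia}=\sum_bZ_{ia,jb}$ and $\xi_{ij}=\xi_{ji}=\sum_a\zeta^j_{ia}$. A visit to $i$ is adjacent to at most two other visits. As the cover is 2-cycle-free, at most one of them is to a given customer $j$. Thus

$$\zeta^j_{ia}\le y_{ia},\qquad\sum_{j\ne i}\zeta^j_{ia}\le2y_{ia},\qquad\sum_{j\ne i}\xi_{ij}\le2. \tag{A.4}$$

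Also $\zeta^i_{ia}=y_{ia}$ and $\xi_{ii}=1$. We can therefore choose probability vectors $r^j_i$ with

$$y_{ia}=\zeta^j_{ia}+(1-\xi_{ij})\,r^j_{ia}.$$

They satisfy $\sum_a|y_{ia}-r^j_{ia}|\le2\xi_{ij}$.

Let $\theta\in\Theta$ have all entries in $[-1/4,1/4]$. We recentre each block $(i,j)$ with respect to $r^j_i$ and $r^i_j$:

$$\tilde\theta_{ia,jb}=\theta_{ia,jb}-\sum_{b'}r^i_{jb'}\theta_{ia,jb'}-\sum_{a'}r^j_{ia'}\theta_{ia',jb}+\sum_{a',b'}r^j_{ia'}r^i_{jb'}\theta_{ia',jb'}.$$

Then $|\tilde\theta_{ia,jb}|\le1$. Since $\theta\in\Theta$, each of the first two sums has absolute value at most $2\xi_{ij}/4$. The same holds for the third, which is an average of such sums. Hence $|\theta_{ia,jb}-\tilde\theta_{ia,jb}|\le3\xi_{ij}/2$. Define

$$Y_{ia,jb}=Z_{ia,jb}+(1-\xi_{ij})\,r^j_{ia}r^i_{jb}\,(1+\tilde\theta_{ia,jb}),\qquad E_{ia,jb}=y_{ia}y_{jb}(1+\theta_{ia,jb})-Y_{ia,jb}.$$

The matrix $Y$ has all the required properties except possibly the second equation of (A.3). The matrix $E=E(\theta)$ is balanced. Omitting the subscript $ia,jb$, we have

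$$E=\zeta^j_{ia}y_{jb}(1+\theta)-Z+(y_{ia}-\zeta^j_{ia})\Big[(y_{jb}-r^i_{jb})(1+\theta)+r^i_{jb}(\theta-\tilde\theta)\Big].$$

Consequently,

$$\sum_b|E_{ia,jb}|\le2\zeta^j_{ia}+(y_{ia}-\zeta^j_{ia})\Big(\tfrac52\xi_{ij}+\tfrac32\xi_{ij}\Big).$$

The term $j=i$ contributes at most $2y_{ia}$. By (A.4), the other terms together contribute at most $4y_{ia}+8y_{ia}$. So $\|E\|\le14$, and the entries of $\Phi(E)$ are bounded by $56/M=1/4$.

The affine map $\theta\mapsto\Phi(E(\theta))$ thus sends a nonempty compact convex set into itself, and it has a fixed point. At that point, (A.1) reduces to $\sum_jY_{ia,jb}=\sum_jy_{ia}y_{jb}=y_{ia}m_b$. □

For each pattern, create as many empty routes as its total weight. Call their positions *slots*. There are $m_a$ slots of type $a$, and $n_q$ slots for demand $q$.

An *assignment* $\sigma$ is a demand-preserving bijection from customers to slots. It defines a CVRP solution $x(\sigma)$. Let $G=\prod_q\mathrm{Alt}(N_q)$, where Alt denotes the alternating group. Fix an assignment $\sigma_0$, and call the assignments $\sigma_0\pi^{-1}$ with $\pi\in G$ *even*.

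For a slot $s$ of type $a$, put $B_{is}=y_{ia}/m_a$. This matrix is doubly stochastic. We consider arrays $B_{is,jt}=B_{jt,is}$, with $i\ne j$, $s\ne t$ and matching demands, and the equations

$$\sum_{j\ne i}B_{is,jt}=B_{is}, \tag{A.5}$$

$$\sum_{t\ne s}B_{is,jt}=B_{is}. \tag{A.6}$$

These are the equations of Adams and Johnson (1994). Apart from the classes and the parity, the next lemma is the known description of the affine hull of the quadratic assignment polytope (Padberg and Rijal (1996), Jünger and Kaibel (2001)).

**Lemma 3.** *If $B$ satisfies (A.5) and (A.6), there are real weights $\mu(\sigma)$ on the even assignments, possibly negative and with sum $1$, such that $B_{is,jt}$ is the total weight of those with $\sigma(i)=s$ and $\sigma(j)=t$.*

**Proof.** We first allow all assignments. By Birkhoff's theorem, some distribution on assignments has marginals $B_{is}$. Subtracting its pair marginals from $B$ leaves a symmetric array $R$ that sums to zero in each of its four indices.

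For two classes $N_q,N_{q'}$, possibly equal, the corresponding block of $R$ lies in $\mathcal H\otimes\mathcal H'$. Here $\mathcal H$ is the space of arrays on the pairs $(i,j)\in N_q\times N_{q'}$, $i\ne j$, with zero row and column sums, and $\mathcal H'$ is the analogous space for slots.

The space $\mathcal H$ is the cycle space of a complete bipartite graph, possibly with a perfect matching removed. It is spanned by 4-cycles. Indeed, every cycle of length at least eight has a chord, and a 6-cycle is the sum of three 4-cycles through a further row adjacent to its three columns. So the block is a linear combination of arrays

$$(e_i-e_{i'})\otimes(e_s-e_{s'})\otimes(e_j-e_{j'})\otimes(e_t-e_{t'}) \tag{A.7}$$

with four distinct customers and four distinct slots.

Choose $\sigma$ sending $i,i',j,j'$ to $s,s',t,t'$. The signed combination

$$\sigma-\sigma(i\,i')-\sigma(j\,j')+\sigma(i\,i')(j\,j')$$

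has total weight zero, and its pair marginals are (A.7) plus its transpose. Since $R=(R+R^T)/2$, the required weights exist on the set of all assignments.

Now let $f$ be a linear combination of the constant function and the indicators $[\sigma(i)=s,\ \sigma(j)=t]$. Each term of $f^2$ involves at most four customers, and each $\mathrm{Alt}(N_q)$ is 4-transitive. So $f^2$ has the same mean over even assignments as over all assignments. If $f$ vanishes on the even assignments, it therefore vanishes on all. Hence the indicator vectors of the even assignments have the same affine hull as those of all assignments. □

We use the following result of Dixon and Mortimer (1996, Theorems 5.2A and 5.2B), in the form stated by Braun et al. (2017, Lemma 3.2 of the arXiv version).

**(DM)** *Let $|X|\ge10$ and $d<|X|/2$. Every subgroup of $\mathrm{Alt}(X)$ of index less than $\binom{|X|}d$ has an invariant set $J$ with $|J|<d$ such that the subgroup contains $\mathrm{Alt}(X\setminus J)$.*

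The set $J$ is unique, being the complement of the largest orbit.

**Lemma 4.** *Every subgroup $S$ of $G$ of index less than $\binom\nu3$ contains the pointwise stabilizer in $G$ of some set of at most two customers.*

**Proof.** Apply (DM) with $d=3$ to $S\cap\mathrm{Alt}(N_q)$, obtaining a set $J_q$. The group $S$ normalizes this intersection, so it preserves $J_q$. Its index is thus at least $\prod_q\binom{n_q}{|J_q|}$. If $\sum_q|J_q|\ge3$, this product is at least $\nu\binom\nu2>\binom\nu3$, a contradiction. The set $\bigcup_qJ_q$ has the required property. □

**Proof of Proposition 4.1.** Take $Y$ from Lemma 2. For $i\ne j$ and distinct slots $s,t$ of types $a,b$, define

$$B_{is,jt}=\begin{cases}
Z_{ia,jb}/m_a& a,b\text{ neighbours, } s,t\text{ on the same route},\\
(Y_{ia,jb}-Z_{ia,jb})/\big(m_a(m_a-1)\big)& a,b\text{ neighbours, } s,t\text{ on different routes},\\
Y_{ia,jb}/\big(m_a(m_a-1)\big)& a=b,\\
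Y_{ia,jb}/(m_am_b)&\text{otherwise.}
\end{cases}$$

This array is symmetric and nonnegative. Its sum over the slots $t\ne s$ of type $b$ is $Y_{ia,jb}/m_a$, so the first equation of (A.3) gives (A.6). The second equation of (A.3) gives

$$\sum_{j\ne i}Y_{ia,jb}=y_{ia}\big(m_b-[a=b]\big).$$

Together with $\sum_{j\ne i}Z_{ia,jb}=y_{ia}$ for neighbours, this gives (A.5) in each of the four cases.

Let $\mu$ be given by Lemma 3. Then $\sum_\sigma\mu(\sigma)x(\sigma)=x(\lambda)$. For arcs between customers this follows from the first case of the definition, and for depot arcs from the values $B_{is}$.

We now follow the argument of Yannakakis (1991) and Kaibel, Pashkovich and Theis (2012). Let $\Gamma$ be the finite group of pairs $(\pi,\kappa)$ that preserve $F(P_L)$, where $\pi\in G$ and $\kappa$ permutes the auxiliary variables. By symmetry, $\Gamma$ maps onto $G$. Let $F'$ be the set of points of $F(P_L)$ fixed by the kernel of this map.

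Averaging over the kernel shows that $F'$ and $F(P_L)$ have the same projection on $x$. Since $F'$ is obtained by adding equations, it has fewer than $\binom\nu3$ facets. The group $G$ acts on $F'$ by isometries.

Choose $u_0\in F'$ with $x$-part $x(\sigma_0)$, and put $u(\sigma_0\pi^{-1})=\pi u_0$ for $\pi\in G$. For each even $\sigma$, the point $u(\sigma)\in F'$ has $x$-part $x(\sigma)$. The point

$$u^*=\sum_\sigma\mu(\sigma)\,u(\sigma)$$

lies in the affine hull of $F'$ and has $x$-part $x(\lambda)$.

For a facet of $F'$, let $\varphi$ be the signed distance to its hyperplane within the affine hull, taken nonnegative on $F'$. This affine function is invariant under the stabilizer of the facet, which has index less than $\binom\nu3$. By Lemma 4, there are two customers $i,j$ and a function $\psi\ge0$ with $\varphi(u(\sigma))=\psi(\sigma(i),\sigma(j))$ for all even $\sigma$. Therefore

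$$\varphi(u^*)=\sum_{s,t}B_{is,jt}\,\psi(s,t)\ge0.$$

This holds for every facet, so $u^*\in F'$. □

**Proof of Proposition 4.2.** For consecutive slots $s,t$ of one route, with types $a,b$, put $B_{is,jt}=Z_{ia,jb}/m_a$. For each other unordered pair of slots, choose a nonnegative matrix $(B_{is,jt})_{i\ne j}$ with row sums $B_{is}$ and column sums $B_{jt}$. It exists by (T), because all $B_{is}\le1/M$. The resulting array satisfies (A.5), though not necessarily (A.6).

A *partial assignment* $\tau$ is an injection from at most two customers to the slots. Let $B(\tau)$ be $1$, $B_{is}$ or $B_{is,jt}$, according as $\tau$ is empty, sends $i$ to $s$, or sends $i,j$ to $s,t$.

Choose a feasible $w_0$ with $Cw_0=x(\sigma_0)$, and put $w(\sigma_0\pi^{-1})=\pi w_0$ for $\pi\in G$. For a variable $w_k$, let $J_k$ be the set given by (DM) for its stabilizer. Then $|J_k|\le2$ and, by uniqueness, $J_{\pi k}=\pi J_k$. Hence $w_k(\sigma)=\psi_k(\sigma|_{J_k})$ for functions $\psi_k\ge0$ satisfying $\psi_{\pi k}(\tau\pi^{-1})=\psi_k(\tau)$. Set $\psi_k(\tau)=0$ when the domain of $\tau$ is not $J_k$, and define

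$$w_k^*=\sum_\tau B(\tau)\,\psi_k(\tau)\ge0.$$

Suppose that the coefficients of a linear form $\alpha^Tw$ are invariant under $\mathrm{Alt}(N\setminus\{i\})$. Draw an even assignment $\sigma$ by taking $\sigma(i)=s$ with probability $B_{is}$ and completing it uniformly. We claim that

$$\alpha^Tw^*=\mathbb E\,[\alpha^Tw(\sigma)]. \tag{A.8}$$

The function $\sum_k\alpha_k\psi_k(\tau)$ is constant on the orbits of $\mathrm{Alt}(N\setminus\{i\})$. It therefore suffices to check that the sum of $B$ over each orbit equals the expected number of members of that orbit which $\sigma$ extends. By (A.5), both quantities have the following values.

| Orbit | Value |
|---|---|
| the empty assignment | $1$ |
| $i$ in $s$ | $B_{is}$ |
| another customer in $s$ | $1-B_{is}$ |
| $i$ in $s$ and another customer in $t$ | $B_{is}$ |
| other customers in $s$ and $t$ | $1-B_{is}-B_{it}$ |

This proves (A.8).

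There are fewer than $\binom n2$ equations. By (DM) with $d=2$, each is invariant under some group $\mathrm{Alt}(N\setminus\{i\})$. Thus (A.8) gives $Aw^*=b$. It also shows that $Cw^*$ agrees with $x(\lambda)$ on the depot arcs.

Finally, let $e=(i,j)$ join two customers. If $C_{ek}>0$ and $\psi_k(\tau)>0$, then every even assignment extending $\tau$ uses $e$, because $C\ge0$. This forces the domain of $\tau$ to be $\{i,j\}$: otherwise one of the two customers is free to be placed away from the other.

Hence $\sum_kC_{ek}\psi_k(\tau)$ vanishes unless $\tau$ has domain $\{i,j\}$. In that case it equals $x_e(\sigma)$ for any even extension $\sigma$ of $\tau$. It follows that $(Cw^*)_e$ is the sum of $B_{is,jt}$ over the pairs in which $t$ immediately follows $s$ on a route. This sum is $x_e(\lambda)$. □
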